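# Equal fixation probabilities at exponentially different speeds in evolutionary games on graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a well-mixed population the two strategies of a $2\times2$ game have the same conditional fixation time. We ask how far apart the two times can be on an undirected graph with $N$ vertices, and whether they can separate while the fixation probabilities agree. We use birth–death updating, averaged positive payoffs and a uniformly placed mutant. We construct unweighted trees of bounded degree, and games in a fixed compact set, for which the probabilities are exactly equal, while one strategy fixates in $O(N^3)$ steps and the other needs exponentially many. On lines with suitably chosen bounded weights, an exponential gap between the times is possible precisely for the bistable and coexistence games that are not symmetric in the two strategies. Under an explicit sign condition on the payoffs, the probabilities on the line can be made equal as well.

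## 1. Introduction

Strategies in finite populations are usually compared through the probability that a single mutant takes over (Nowak et al., 2004). Antal and Scheuring (2006) observed that this comparison would be incomplete if equally likely takeovers could last unequal times. They excluded this for the well-mixed Moran process, where the two conditional fixation times coincide in every game. The symmetry was also obtained by Taylor et al. (2006), and it extends a result of Maruyama and Kimura (1974) on constant selection. See also Ashcroft et al. (2015).

The symmetry rests on reversing a one-dimensional walk, so it need not survive on a graph (Lieberman et al., 2005; Ohtsuki et al., 2006; Allen et al., 2017). In the closest earlier work, Alcalde Cuesta et al. (2026) report that, for constant fitness, it is lost on all graphs except cliques and cycles. That statement is qualitative, and it compares a fitter mutant with a less fit one. Unequal forward and backward times are also known in driven Markov networks (Shin and Kolomeisky, 2020). Exponentially slow fixation occurs on directed graphs (Díaz et al., 2016), and in well-mixed coexistence games, where it affects both strategies alike. To our knowledge, it has not been asked how large the gap can be on an undirected graph, or whether it can open while the probabilities agree.

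We show that the gap can be exponential, the largest order possible at bounded degree, even when the probabilities are exactly equal. The cause is a ratchet, in the sense familiar from Brownian motors (Reimann, 2002). On a periodic graph without mirror symmetry, a game can drive the boundary between two domains to the right, whichever strategy lies on the left. Successful mutants of both kinds then arise near the left end, and a trap placed downstream can catch just one of them.

Sec. 2 introduces the model and bounds the fixation probabilities on a weighted line. Sec. 3 shows that dominance games are never exponentially slow there if the weights are bounded. Sec. 4 treats the remaining games on a line, and Sec. 5 gives the unweighted trees, with one estimate left to the Appendix. An example and a discussion follow in Secs. 6 and 7.

## 2. Model and fixation probabilities

Strategy $A$ earns $a$ against $A$ and $b$ against $B$. Strategy $B$ earns $c$ against $A$ and $d$ against $B$. Payoffs are positive, except in auxiliary arguments in Sec. 5 and the Appendix. The game is *bistable* if $a>c$ and $b<d$, and it is a *coexistence* game if $a<c$ and $b>d$. Otherwise $(a-c)(b-d)\ge0$, and one strategy weakly dominates. The game is *symmetric* if $(a,b)=(d,c)$, in which case the strategies are interchangeable on every graph.

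Individuals occupy the $N$ vertices of a connected undirected graph with positive edge weights. Let $p_{uv}$ be the weight of $uv$ divided by the total weight at $u$. The fitness of $u$ is the $p_{uv}$-average of its payoffs against its neighbors. In each step a parent $u$ is chosen in proportion to fitness, and its offspring replaces $v$ with probability $p_{uv}$. On the complete graph this is the model of Antal and Scheuring, up to a factor $(N-1)/N$ in time.

Let $\rho_X(v)$ be the fixation probability of a single mutant of type $X$ at $v$. For a uniformly placed mutant, let $\rho_X$ be the fixation probability, and let $t_X$ be the mean number of steps in the runs that end in fixation. Each starting vertex thus counts in proportion to its chance of success.

Below, $C$ and $\gamma$ are positive constants independent of $N$, which may change between occurrences. We write $\asymp$ for equality up to such factors.

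In the proofs each individual gives birth in continuous time, at a rate equal to its fitness. Let $\tau$ be the absorption time and $\tau_X(v)=E_v[\tau;\,X\text{ fixates}]$. The total birth rate is always $\asymp N$, so

$$t_X\asymp N\,\frac{\sum_v\tau_X(v)}{\sum_v\rho_X(v)}.\tag{1}$$

If degrees and weight ratios are bounded, each change of state is a gain for the mutant with probability at least $\gamma$. From any mixed state it then fixates within $N$ changes with probability at least $\gamma^N$. Hence $t_X\le e^{CN}$.

### 2.1 One wall on a line

Take the line $1,\dots,N$, with weight $w_i$ on the edge $i=\{i,i+1\}$ and $w_0=w_N=0$. Put $r_i=w_i/(w_{i-1}+w_i)$. An *$X$-wall* is an edge with $X$ on its left and the other type on its right. A solitary $A$-wall at $i$ moves right and left at the rates

$$\lambda_i=r_i\,[a(1-r_i)+br_i],\qquad \mu_i=(1-r_{i+1})\,[c(1-r_{i+1})+dr_{i+1}].$$

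For a $B$-wall, exchange $a\leftrightarrow d$ and $b\leftrightarrow c$. As in Antal and Scheuring, set $q_0=1$, $q_k=\prod_{j=1}^k\mu_j/\lambda_j$ and $s_{n,m}=\sum_{k=n}^m q_k$. A wall started at $i$ is absorbed at $0$ rather than at $N$ with probability

$$\epsilon_i=s_{i,N-1}/s_{0,N-1}.$$

A superscript will indicate the type of the wall when needed.

With $x_i=w_i/w_{i-1}$, an $A$-wall has $\lambda_i/\mu_{i-1}=x_i(a+bx_i)/(c+dx_i)$. The factors $x_i$ telescope, so for $1\le k\le N-1$

$$q_k=\frac{\mu_k\,w_1}{\lambda_1\,w_k}\,e^{-U_X(k)},\qquad U_X(k)=\sum_{i=2}^k\varphi_X(x_i),\tag{2}$$

where

$$\varphi_A(x)=\ln\frac{a+bx}{c+dx},\qquad \varphi_B(x)=\ln\frac{d+cx}{b+ax}.$$

Both functions are bounded on $(0,\infty)$. If the weights lie in a fixed interval $[1,K]$, then all wall rates are $\asymp1$ and $q_k\asymp e^{-U_X(k)}$. A wall drifts to the right where $U_X$ increases.

### 2.2 Two walls

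The descendants of a mutant of type $X$ occupy an interval $\{i+1,\dots,j\}$. Its left end is a wall of the resident type $Y$, and its right end is an $X$-wall. The walls move independently at the above rates, except when the interval is a single vertex.

Let $\beta$ be half the ratio of the smallest payoff to the largest. For $0<\alpha\le\beta$ define $\Psi_\alpha=(\epsilon_i^Y)^\alpha$, with $\Psi_\alpha=0$ after extinction. Put $\kappa_i=q_i/s_{i,N-1}$ for the $Y$-wall. We claim that, for arbitrary positive weights, the generator $\mathcal G$ satisfies

$$\mathcal G\Psi_\alpha\le-\tfrac14\,\alpha\lambda_i\kappa_i^2\,\Psi_\alpha\qquad(i\ge1).\tag{3}$$

We use $\epsilon_{i+1}=(1-\kappa_i)\epsilon_i$ and $\mu_i(\epsilon_{i-1}-\epsilon_i)=\lambda_i\kappa_i\epsilon_i$. By concavity, left moves at rate $\mu_i$ contribute at most $\alpha\lambda_i\kappa_i\Psi_\alpha$. Moves of the other wall never increase $\Psi_\alpha$. There are two cases.

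- If $j\ge i+2$, then (3) follows from $(1-\kappa)^\alpha\le1-\alpha\kappa-\frac12\alpha(1-\alpha)\kappa^2$ and $\alpha\le\frac12$.
- If $j=i+1$, the rate of left moves is at most $\mu_i/(2\beta)$, so they contribute at most $\frac12\lambda_i\Psi_\alpha$. The right move kills the mutant and contributes $-\lambda_i\Psi_\alpha$.

This proves (3). At $i=0$ the function takes its maximum value $1$, so $\Psi_\alpha$ is a supermartingale. Therefore the left wall reaches $0$ with probability at most $(\epsilon^Y_i)^\beta$. Together with the mirror image of this bound, we get

$$\rho_X(v)\le\min\left\{(\epsilon^Y_{v-1})^\beta,\ (1-\epsilon^X_v)^\beta\right\}.\tag{4}$$

## 3. Average fixation time

A solitary wall at $n$ leaves that position for good at rate $\lambda_nq_n(1/s_{0,n-1}+1/s_{n,N-1})$. The mean total time it spends there is therefore

$$G_n=\frac{s_{0,n-1}\,s_{n,N-1}}{\lambda_nq_n\,s_{0,N-1}}\le\frac{\min\{s_{0,n-1},\,s_{n,N-1}\}}{\lambda_nq_n}.\tag{5}$$

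From any position, its mean lifetime is at most $\sum_nG_n$. For a mutant at the left end, the formulas of Antal and Scheuring read

$$\rho_X(1)=1/s_{0,N-1},\qquad \tau_X(1)=\rho_X(1)\sum_nG_n.\tag{6}$$

**Theorem 1.** *Let $(a-c)(b-d)\ge0$ and $K\ge1$. On every line with weights in $[1,K]$ we have $t_A,t_B\le CN^5$, where $C$ depends only on the game and on $K$.*

Each $\varphi_X$ now has constant sign, so each $U_X$ is monotone. By (2) and (5), $G_n\le CN$, and a solitary wall has mean lifetime at most $CN^2$.

An interval of mutants thus fixates or shrinks to one vertex within mean time $CN^2$. A single mutant dies at the next change with probability at least $\gamma$. Hence $E_S\tau\le CN^2$ for every interval $S$.

Let $\rho_X(S)$ be the fixation probability from $S$. Since $P_v(\text{hit }S)\,\rho_X(S)\le\rho_X(v)$, and there are at most $N^2$ intervals,

$$\tau_X(v)\le\sum_SP_v(\text{hit }S)\,(E_S\tau)\,\rho_X(S)\le CN^4\rho_X(v).$$

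Eq. (1) completes the proof.

## 4. Large $N$ limit on a line

**Theorem 2.** *Fix a bistable or coexistence game that is not symmetric. There is a constant $K$ such that, for every large $N$, some line with weights in $[1,K]$ has $\rho_A\asymp\rho_B\asymp1/N$, while one fixation time is at most $CN^2$ and the other is at least $e^{\gamma N}$.*

*If the three numbers*

$$b-c,\qquad a+b-c-d,\qquad ab-cd\tag{7}$$

*include a positive one and a negative one, the weights can be chosen so that in addition $\rho_A=\rho_B$.*

We use two periodic patterns of weights.

In the *sawtooth*, $m$ consecutive ratios $x_i$ equal $z$, and the next one equals $z^{-m}$. Over one period $U_X$ grows by $m\varphi_X(z)+\varphi_X(z^{-m})$. In a bistable game both $\varphi_A(z)$ and $\varphi_B(z)$ are positive for small $z$. In a coexistence game both are positive for large $z$. As $\varphi_X$ is bounded, a large $m$ makes both $U_A$ and $U_B$ grow. This is the ratchet.

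In the *alternating* pattern the ratios are $z,1/z,z,1/z,\dots$ Over one period $U_A$ grows by

$$\ln\frac{ab(z-1)^2+(a+b)^2z}{cd(z-1)^2+(c+d)^2z},\tag{8}$$

and $U_B$ falls by the same amount. Expression (8) vanishes for all $z$ only if $ab=cd$ and $a+b=c+d$. That would mean $(a,b)=(c,d)$ or $(a,b)=(d,c)$, and both are excluded. After renaming the strategies if necessary, we may fix $z$ so that (8) is negative.

### 4.1 Fixation probabilities

Use this alternating pattern on the last $L=\lfloor\delta N\rfloor$ edges and the sawtooth on the rest, with all weights at least $1$. There are constants $\gamma_0,C_0>0$, independent of $\delta$, such that for $i\le k$

$$\begin{aligned}U_B(k)-U_B(i)&\ge2\gamma_0(k-i)-C,\\ U_A(k)-U_A(i)&\ge2\gamma_0(k-i)-C_0L-C.\end{aligned}\tag{9}$$

The term $C_0L$ can be omitted when $k\le N-L$. Fix $\delta\le1/4$ with $C_0\delta\le\beta\gamma_0/8$. Then, for both types,

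$$U_X(k)-U_X(i)\ge\gamma_0(k-i)-C\qquad(i\le N/2,\ k\ge i).\tag{10}$$

It follows that $s_{0,N-1}\asymp1$ and $\epsilon_i^X\le Ce^{-\gamma_0i}$. By (4) and (6),

$$\rho_X(1)\ge\gamma,\qquad\rho_X(v)\le Ce^{-\beta\gamma_0v}.$$

Thus $\sum_v\rho_X(v)\asymp1$ for both strategies.

### 4.2 Fixation times

For $A$, keep only the term $n=N-L$ in (6). Since $U_A$ falls linearly on the last $L$ edges,

$$\tau_A(1)\ge\gamma\,q_{N-1}/q_{N-L}\ge e^{\gamma L}/C.$$

By (1), $t_A\ge e^{\gamma N}$ for large $N$.

For $B$, the left wall is an $A$-wall. The Markov property and Sec. 2.2 give

$$\tau_B(v)\le E_v\int_0^\tau\Psi_\beta\,dt.$$

We split this integral according to the position $i$ of the left wall.

First let $i\ge1$. For $i\le N/2$, (10) gives $\kappa_i\ge\gamma$. For $i>N/2$, (9) and the choice of $\delta$ give

$$\kappa_i^2\ge\gamma e^{-2C_0L}\ge\gamma e^{-\beta\gamma_0N/4}\ge\gamma\,(\epsilon_i^A)^{\beta/2}.$$

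In both ranges (3) yields $\Psi_\beta\le C\kappa_i^2\Psi_{\beta/2}\le-C\,\mathcal G\Psi_{\beta/2}$. By Dynkin's formula, this part of the integral has mean at most $C(\epsilon^A_{v-1})^{\beta/2}$.

The position $i=0$ is reached with probability at most $(\epsilon^A_{v-1})^\beta$. After that only a $B$-wall remains. For this wall $G_n\le C$, by (5) and (9), so its mean lifetime is at most $CN$.

Altogether $\tau_B(v)\le CNe^{-\gamma v}$, and (1) gives $t_B\le CN^2$.

### 4.3 Equal probabilities

Suppose that one of the numbers (7) is positive. We show that changing a bounded number of initial weights gives $\rho_A>\rho_B$ for all large $N$. From Sec. 4.1 we use only (10), which holds for both types.

If $a+b>c+d$ or $ab>cd$, then (8) is positive for $z=1$ or for large $z$, respectively. Put that alternating pattern on the first $m$ edges. With constants independent of $m$, we have $U_A(k)\ge\gamma k-C$ for all $k$. Hence $\rho_A(1)\ge\gamma$ and $\epsilon^A_{v-1}\le Ce^{-\gamma v}$. Since $U_B$ falls linearly up to $m$,

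$$1-\epsilon^B_v\le s_{0,v-1}/q_m\le Ce^{-\gamma(m-v)}\qquad(v\le m).$$

Now (4) gives $\sum_v\rho_B(v)\le Ce^{-\gamma m}$, so a large fixed $m$ suffices.

If $b>c$, set $w_1=\eta$ and $w_2=\eta^2$ with $\eta$ small. This changes $U_X$ by an amount bounded uniformly in $\eta$, and $\mu_k/w_k\le C$ for $k\ge2$. By (2), $\epsilon_i^X\le C\eta e^{-\gamma_0i}$ for $i\ge2$. By (4), the starting vertices $v\ge3$ contribute $O(\eta^\beta)$ to $N\rho_X$.

An $A$ mutant at vertex $1$ or $2$ takes both vertices at the first change with probability $b/(b+c)+O(\eta)$. It dies at that change with probability $c/(b+c)+O(\eta)$. Holding both vertices, it fixates with probability $1-O(\eta)$. The same holds for $B$ with $b$ and $c$ exchanged. Therefore

$$N(\rho_A-\rho_B)=2\,\frac{b-c}{b+c}+O(\eta^\beta),$$

which is positive for a small fixed $\eta$.

In the same way, a negative number in (7) provides initial weights with $\rho_A<\rho_B$. Interpolate linearly between the two choices. By continuity, some intermediate choice has $\rho_A=\rho_B$.

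Only boundedly many weights have changed, and they stay in a fixed compact subset of $(0,\infty)$. The estimates of Secs. 4.1 and 4.2 therefore persist, with the same $\gamma_0$, $C_0$ and $\delta$. Rescaling the weights into $[1,K]$ finishes the proof of Theorem 2.

| Game | Well-mixed population | Line with bounded weights |
|---|---|---|
| Strict dominance | both $\sim N\ln N$ | both $O(N^5)$ |
| Bistable, not symmetric | both $\sim N\ln N$ | can be $O(N^2)$ and exponential |
| Coexistence, not symmetric | both exponential | can be $O(N^2)$ and exponential |
| Symmetric | equal | equal |

*Table 1. The two fixation times. The well-mixed column is due to Antal and Scheuring (2006).*

## 5. Unweighted trees

**Theorem 3.** *There are constants $D$ and $0<\eta'<\eta/2$, and for every large $N$ an unweighted tree with $N$ vertices and maximum degree $D$, with the following properties. Uniformly over the bistable games*

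$$a=1,\qquad d=1+\eta,\qquad b,c\in[\eta',\eta/2],$$

*we have $\rho_A\asymp\rho_B\asymp1/N$, $t_B\le CN^3$ and $t_A\ge e^{\gamma N}$. For each large $N$, one of these games has $\rho_A=\rho_B$.*

A *cell* is a path consisting of $M$ plain vertices, a hub $h$, a vertex $g$, and $M$ further plain vertices, in that order. We attach $D-2$ leaves to $h$ and $8$ leaves to $g$, so their degrees will be $D$ and $10$.

The tree consists of a root, then $n$ cells joined end to end, then a plain path of $L$ vertices called the *tail*. For every large $N$ we can take $n\asymp N$ and $L=n/10+O(1)$.

Leaves can now create new walls, so the formulas of Sec. 2 no longer apply. We use a block argument in the manner of Bramson and Durrett (1988).

### 5.1 The ratchet

Say that $X$ *holds level $j$* if it occupies the root and the first $j$ cells entirely. Suppose it does, with $1\le j<n$, and fix a time $t_0$.

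An *attempt* succeeds if $X$ comes to hold level $j+1$ within time $t_0$, before the first vertex of cell $j$ changes type. Otherwise it fails, at that change or at time $t_0$, whichever comes first. After a failure $X$ still holds level $j-1$.

When $a\ge b$ and $d\ge c$, the rate at which a vertex adopts a type increases with the set occupied by that type. The standard monotone coupling therefore applies (Liggett, 1985, Ch. III). The chance of success can only fall if cell $j+1$ starts entirely in the other type, and everything beyond it is frozen in that type. This comparison process is a finite Markov chain on two cells, independent of $j$ and $N$.

The Appendix treats the limiting game $(a,b,c,d)=(1,0,0,1)$. For suitable $D$ and $M$, the comparison process succeeds with probability at least $9/11$ if there is no time limit. Choose $t_0$ so that this probability remains above $2/3$. It depends continuously on the payoffs. Hence there is $\eta\in(0,1/10]$ such that attempts of either type succeed with probability at least $2/3$ whenever

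$$a=1,\qquad d=1+\eta,\qquad 0\le b,c\le\eta/2.\tag{11}$$

These games satisfy $c+d-a-b\ge\eta/2$.

Suppose now that $X$ holds level $n$, and consider the run of consecutive $X$'s at the start of the tail. For $A$, this run grows at rate at least $(a+b)/4$ and shrinks by one at rate at most $(c+d)/4$. For $B$ the two bounds are exchanged. The bounds also hold at the last vertex, because $3c\le d$ and $3b\le a$.

We follow a type that holds level $j\ge1$ through a *campaign*, using a counter that starts at $j$.

- Below $n$, the counter moves up or down by one according to successive attempts.
- At $n$, it waits until $X$ fixates or loses a vertex of cell $n$. In the latter case it moves to $n-1$.
- The campaign fails if the counter reaches $0$. The type cannot die out before this happens.

A climb from $j$ reaches $0$ before $n$ with probability at most $2^{-j}$, and its mean duration is at most $3nt_0$.

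Divide the time at counter $n$ into rounds, each ending at fixation or when the run shrinks. Each change of the run is an increase with probability at least $1/3$. A round therefore ends in fixation with probability at least $3^{-L}$, and it has mean length at most $4L$. It is followed by at most one climb from $n-1$. Thus, uniformly in (11),

$$P(\text{campaign fails})\le2^{-j}+3^L2^{1-n},\qquad E(\text{duration})\le CN3^L.\tag{12}$$

For $B$ the run has positive drift. Each stay at counter $n$ then lasts mean time at most $CL$, and it ends in fixation with probability at least $\gamma$. A campaign of $B$ therefore has mean duration at most $CN$.

### 5.2 Fixation probabilities

If the mutant starts in cell $j+1$, the resident holds level $j$. If it starts in the tail, the resident holds level $j=n$. In both cases (12) gives

$$\rho_X(v)\le2^{-j}+3^L2^{1-n}.$$

Hence $N\rho_X\le C$.

Every vertex has a neighbor that is not a leaf, and this neighbor replaces a single mutant at rate at least $1/(2D)$. So $\rho_A(v)\le2Db$ and $\rho_B(v)\le2Dc$. Combining the bounds,

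$$N\rho_A\le C\sum_{j\ge0}\min\{2Db,\,2^{-j}\}+o(1),\tag{13}$$

and likewise for $B$ with $c$ in place of $b$. The sum tends to zero with $b$.

Conversely, a mutant at the root takes the first cell with probability at least $\gamma$. This constant is uniform as long as the mutant's own payoff when isolated ($b$ or $c$) is bounded below. By (12) it then fixates with probability at least $1/2-o(1)$.

Choose $\eta'$ small and $N$ large. Then $\rho_A<\rho_B$ at $(b,c)=(\eta',\eta/2)$, and $\rho_A>\rho_B$ at $(b,c)=(\eta/2,\eta')$. Some point on the segment between them has $\rho_A=\rho_B$.

From now on $b,c\in[\eta',\eta/2]$, so that $\rho_A\asymp\rho_B\asymp1/N$.

### 5.3 Fixation times

Start $A$ at the root, and follow the run of $B$'s at the far end of the tail. Its length drops from $L$ to $L-1$ at rate at most $1$. At lengths $2,\dots,L-1$, it grows at rate at least $(c+d)/4$ and shrinks by one at rate at most $(a+b)/4$.

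Each drop therefore reaches length $1$ before returning to $L$ with probability at most $Ce^{-\gamma L}$. So $A$ fixates by time $t$ with probability at most $Cte^{-\gamma L}$. Since it eventually fixates with probability bounded below, $\tau_A(\text{root})\ge e^{\gamma L}/C$. By (1), $t_A\ge e^{\gamma N}$.

We turn to $B$. From any state, some type holds level $1$ after unit time with probability at least $\gamma$. Restarting campaigns after each failure gives two bounds, uniform in the initial state:

- The first time $\sigma$ at which some type holds level $n$ satisfies $E\sigma\le CN$.
- The absorption time satisfies $E\tau\le\Theta:=CN3^L$. By the Markov property, $E\tau^2\le2\Theta^2$.

At time $\sigma$, start a campaign for the type that holds level $n$, and let $F$ be the event that it fails. Outside $F$, strategy $B$ can fixate only as the end of its own campaign, which has mean duration at most $CN$. On $F$, the Cauchy–Schwarz inequality and (12) give

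$$E[\tau-\sigma;F]\le\sqrt2\,\Theta\,P(F)^{1/2}\le CN\,3^{3L/2}\,2^{-n/2}\longrightarrow0.$$

Thus $\tau_B(v)\le CN$ for every $v$, and (1) gives $t_B\le CN^3$. This proves Theorem 3.

## 6. Numerical example

Take the bistable game $(a,b,c,d)=(8,1,4,4)$, and repeat the weights $16,8,4,2,1$ along a line. Over one period, $e^{U_A}$ and $e^{U_B}$ are multiplied by

$$\left(\frac{17}{12}\right)^4\frac6{17}\approx1.42\qquad\text{and}\qquad\left(\frac65\right)^4\frac{68}{129}\approx1.09.$$

Both walls drift to the right. On a stretch of equal weights, the factors per edge are $9/8$ and $8/9$, so only the $B$-wall turns back.

If such a stretch forms a small fixed final fraction of the line, then $A$ fixates in $O(N^2)$ steps and $B$ needs exponentially many. Since $b-c<0<a+b-c-d$, adjusting boundedly many initial weights also makes the probabilities equal. In a well-mixed population, both strategies of this game fixate in about $N\ln N$ steps, up to a constant factor.

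## 7. Discussion

Equal fixation probabilities do not make two strategies equivalent in a structured population. The substitutions can be equally likely, while one takes polynomial time and the other leaves the population divided for an exponentially long time. Neither directed edges nor growing degrees are needed for this.

The direction of the ratchet comes from frequency dependence. Under constant selection $\varphi_A=-\varphi_B$ is constant, and no bounded weights can make both walls drift the same way. On the other hand, Theorem 2 places no condition on the strength of selection. Its first part applies to every fixed non-symmetric bistable or coexistence game, however close to neutrality.

Our upper bounds on the fast time use the weighting of starting vertices by their success. We make no such claim for the plain average of the vertexwise conditional times. We also do not know whether the sign condition on (7) is necessary for equal probabilities, or whether an exponential gap can occur on vertex-transitive graphs.

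## Appendix

Here $(a,b,c,d)=(1,0,0,1)$, and we consider the comparison process of Sec. 5.1. By symmetry we may take $A$ on the left.

A vertex of degree $k$ with $m$ neighbors of its own type converts each opposite neighbor at rate $m/k^2$. In particular, a leaf never converts its neighbor, so the main path carries a single wall. Between plain vertices, this wall jumps in each direction at rate $1/4$.

Consider one cell. Let $e_0$ be the edge entering $h$ from the left, $e_1$ the edge $hg$, and $e_2$ the edge leaving $g$ to the right. Start the wall on one of these edges, with arbitrary types on the leaves. Stop when it reaches an edge joining the cell to the rest of the tree. The two such edges lie $M$ steps to the left of $e_0$ and $M$ steps to the right of $e_2$.

Let $x$ and $y$ count the $A$ and $B$ leaves of the hub, so that $x+y=D-2$. The wall moves at the following rates.

| Position | To the left | To the right |
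|---|---|---|
| $e_0$ | $(y+1)/D^2$ | $1/4$ |
| $e_1$ | at most $1/10$ | $(x+1)/D^2$ |
| $e_2$ | $1/4$ | at least $1/100$ |

Let $E_-$ be the expected number of moves to the left from $e_0$, and $E_+$ the expected number of moves to the right from $e_2$. Each such move starts a symmetric excursion, which reaches the end of the cell with probability $1/M$. The two exit probabilities are therefore $E_-/M$ and $E_+/M$.

With integrals taken up to the stopping time, define

$$Y_i=E\int(y+1)\,\mathbf 1_{e_i}\,dt\quad(i=0,1),\qquad T_1=E\int\mathbf 1_{e_1}\,dt.$$

These quantities are finite, and $E_-=Y_0/D^2$. Below, $C_D$ depends on $D$ but not on $M$.

First apply Dynkin's formula to $(y+1)\mathbf 1_{e_0}$, which lies in $[0,D]$. At $e_0$, conversions of leaves increase it at rate at most $(y+1)/D$. Each return of the wall from the left adds at most $D$. Hence

$$-D\le-\frac{Y_0}4+\frac{Y_0}D+\frac{Y_1}{10}+DE_-.$$

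For $D\ge40$ this gives

$$Y_0\le\tfrac12Y_1+5D.\tag{14}$$

Next use the harmonic number $H_x=\sum_{i=1}^x1/i$, which lies in $[0,H_D]$. Its drift equals $y/D^2$ at $e_1$, is at least $-(y+1)/D^2$ at $e_0$, and is nonnegative to the right of $e_1$.

To the left of $e_0$ its drift is at least $-1/D$. An excursion there lasts longer than $t$ with probability $O(t^{-1/2})$, uniformly in $M$. Splitting the excursion at time $D$, the expected loss of $H_x$ during it is $O(D^{-1/2}\ln D)$. This is at most $1/2$ for large $D$. Therefore

$$H_D\ge\frac{Y_1-T_1}{D^2}-\frac{Y_0}{D^2}-\frac{E_-}2,$$

that is, $Y_1\le T_1+\frac32Y_0+D^2H_D$. Together with (14), this gives

$$Y_1\le4T_1+C_D,\qquad Y_0\le2T_1+C_D.$$

The expected number of moves from $e_1$ to $e_2$ is $(DT_1-Y_1)/D^2$. After each of them, the next move of the wall is to the right with probability at least $1/26$. Thus $26D^2E_+\ge(D-4)T_1-C_D$. Since $E_+\le M$, we conclude that

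$$P(\text{exit on the left})=\frac{E_-}M\le\frac{52}{D-4}+\frac{C_D}M.\tag{15}$$

During an excursion to the right of $e_2$, each $B$ leaf of the cell is converted at rate at least $1/D^2$. The wall jumps at total rate $1/2$, and it needs at least $M-1$ jumps to exit. So it exits on the right with a $B$ leaf remaining with probability at most

$$E_+\,(D+6)\,(1+2/D^2)^{-(M-1)}.$$

This tends to zero as $M\to\infty$. Choose first $D$ and then $M$ large. With probability at least $9/10$, the wall then exits on the right and leaves the whole cell occupied by $A$.

In an attempt, the wall starts between cells $j$ and $j+1$. With probability $1/2$ each, it first reaches $e_0$ of cell $j+1$ or $e_2$ of cell $j$. The favorable exit just described gives success in the first case, and it restores the initial state in the second. The success probability $p$ without a time limit therefore satisfies $p\ge\frac9{20}+\frac9{20}p$. Hence $p\ge9/11$, as used in Sec. 5.1.
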